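# One Sample at a Time: The Minimax Interplay of Batch Size, Sample Reuse and Aggregation Frequency in Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device in federated learning (FL) can spend its computation on new samples or on samples it has already seen. We determine, up to logarithmic factors, the best error achievable with this freedom for convex, Lipschitz and smooth losses on i.i.d. data. The result covers any number of devices, any local budget, and any limit of at least two queries per sample, provided there are at least logarithmically many rounds. For both gradient and proximal oracles with sample reuse, it closes the gap left by Woodworth, Wang, Smith, McMahan and Srebro in 2018. With $K$ gradient queries per round and $R$ rounds, the rate has a new phase of order $K^{-2/3}R^{-4/3}$, in which samples must be revisited polynomially many times. The lower bound holds for all randomized algorithms with unlimited storage, and the matching algorithm stores one sample per device. The same characterization holds under bounded gradient variance when there are at least as many devices as rounds.

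**Index Terms.** Federated learning, minimax complexity, batch size, sample reuse, limited storage.

## 1 Introduction

Federated learning trains a shared model on devices that compute locally and communicate rarely. Between two aggregations, a device can afford only so many gradient evaluations, and it must decide how many samples to spread them over. Liu et al. [1] make this choice for FedAvg by minimizing an error bound over the batch size and the aggregation frequency. They treat both static datasets and streams held in a bounded buffer. A tuned upper bound, however, cannot tell whether another use of the same resources would do better.

Answering that question faces two obstacles. First, the tight lower bound for intermittent communication [3] uses an oracle that is not the gradient of a smooth sample loss, and it fails when samples can be revisited. Second, the bounds that do apply to learning are far apart. Consider $M$ devices, $K$ queries per device per round, $R$ rounds, $G$-Lipschitz and $H$-smooth convex losses, and a minimizer of norm at most $B$. Apart from the statistical error $GB/\sqrt{MKR}$ and logarithms, [2] places the optimal error between

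$$\min\Big\{\frac{GB}{\sqrt{KR}},\ \frac{HB^2}{K^2R^2}\Big\}\qquad\text{and}\qquad \min\Big\{\frac{GB}{\sqrt{KR}},\ \frac{HB^2}{R^2},\ \frac{HB^2}{KR}\Big\}.$$

This leads to our question: *what is the smallest achievable error when devices may store and revisit their samples, and how much revisiting and storage does it take?* We make the following **technical contributions**.

1. *The minimax rate (Section 4).* With unlimited reuse, the quantity bracketed above is, up to logarithms,
$$\min\Big\{\frac{GB}{\sqrt{KR}},\ \frac{HB^2}{KR^2},\ \frac{HB^2}{K^2R^2}+\Big(\frac{HG^2B^4}{K^2R^4}\Big)^{1/3}\Big\}.$$
We also determine its dependence on a limit on reuse and on the smoothness of the population loss.

2. *Lower bounds that survive reuse (Section 4).* We construct losses on which revisiting a sample reveals no more than drawing a new one. The bounds lose no factor depending on $M$.

3. *An optimal algorithm with a closed-form batch size (Section 5).* It smooths each sample by a short optimization on that sample alone, uses the result once, and discards the sample.

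## 2 Related Work

**Minimax rates with intermittent communication** were formalized in [2]. Woodworth, Bullins, Shamir and Srebro [3] settled the rate for general bounded-variance oracles up to a factor $\log^2M$. Their Section 5.3 singles out repeated access to samples as a way around the lower bound. The closest work is by Novoselov et al. [4], who determine the rate with reuse under interpolation, with no bound on the Lipschitz constant or the variance. Their communication term, $\min\{L,H/K\}B^2/R^2$ with $L$ the population smoothness, corresponds to two of the four entries in (1) below.

**Reusing samples to save communication** underlies distributed variance reduction [5] and minibatch-prox [6], and we do not claim the upper bound $HB^2/(KR^2)$ as new. Our algorithm combines three known ideas:

- accelerated variance reduction [7], in the form given in [8];
- Moreau envelopes of sample losses, used in [9] for finite sums and in [4] for batches;
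- multilevel estimation of envelope gradients [10].

**Lower bounds for parallel optimization** commonly use Nemirovski's maximum of hidden linear functions [11] with a random rotation [2], [9]. The norm term in our instance is inspired by the wall function of Bubeck et al. [12]. The new ingredients are a queue of noisy copies inside each sample and the inheritance of noise from one link to the next.

## 3 Preliminaries and Problem Formulation

### 3.1 Federated learning with sample reuse

The objective is $F(x)=\mathbb E_z f(x;z)$ on $\mathbb R^d$, and $z_1,z_2,\dots$ are i.i.d. samples. There are two kinds of query.

- A *gradient query* $(i,x)$ returns $f(x;z_i)$ and a (sub)gradient at $x$.
- A *prox query* $(i,x,\eta)$ also returns the minimizer of $f(y;z_i)+\|y-x\|^2/(2\eta)$ over $y$.

In each of $R$ rounds, each of $M$ devices makes at most $K$ sequential queries. A query may depend on shared randomness, on all earlier rounds, and on the device's own replies in the current round. Memory, messages and query norms are unrestricted.

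Each sample may be queried at most $q$ times in total. Thus $q=1$ describes a stream without storage, and $q=\infty$ allows unlimited reuse. We write $Q=\min\{q,K\}$.

### 3.2 Minimax error

The minimax error is
$$\varepsilon^*=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,F(\hat x)-F^*,$$
where $\hat x$ is the output and $F^*=\min F$. The letters $c,C,C_0,C_1$ denote positive absolute constants. The notations $\tilde O$ and $\tilde\Theta$ hide only such constants and powers of $\Lambda=\ln(KR)$.

## 4 Training Error Bound Analysis

We use Assumption 1 together with either Assumption 2 or Assumption 3.

**Assumption 1 (Convexity and smoothness).** Every $f(\cdot;z)$ is convex and $H$-smooth, and $F$ is $L$-smooth, with $L\le H\le\infty$. Some minimizer $x^*$ of $F$ has $\|x^*\|\le B$.

**Assumption 2 (Lipschitz losses).** Every $f(\cdot;z)$ is $G$-Lipschitz.

**Assumption 3 (Bounded variance).** $H<\infty$, and $\mathbb E\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2$ for all $x$.

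Define $\mathcal E_{\rm stat}(G)=\min\{GB/\sqrt{MKR},\,LB^2\}$ and

$$\mathcal E_{\rm com}(G)=\min\Big\{\frac{LB^2}{R^2},\ \frac{GB}{\sqrt{KR}},\ \frac{HB^2}{KR^2},\ \frac{HB^2}{QKR^2}+\Big(\frac{HG^2B^4}{K^2R^4}\Big)^{1/3}\Big\}.\tag{1}$$

All upper bounds below assume $K\ge2$, $q\ge2$ and $R\ge C_0\ln K$. The lower bounds need none of these conditions and lose no logarithms.

**Theorem 1 (Gradient queries).** *Under Assumptions 1 and 2, for every $M\ge1$,*
$$\varepsilon^*=\tilde\Theta\big(\mathcal E_{\rm stat}(G)+\mathcal E_{\rm com}(G)\big).$$

**Theorem 2 (Prox queries).** *Under Assumptions 1 and 2, for every $M\ge1$,*
$$\varepsilon^*=\tilde\Theta\Big(\mathcal E_{\rm stat}(G)+\min\Big\{\frac{LB^2}{R^2},\ \frac{HB^2}{KR^2},\ \frac{GB}{R\sqrt K}\Big\}\Big).$$

**Theorem 3 (Bounded variance).** *Under Assumptions 1 and 3, with gradient queries and $M\ge R$,*
$$\varepsilon^*=\tilde\Theta\Big(\frac{LB^2}{K^2R^2}+\mathcal E_{\rm stat}(\sigma)+\mathcal E_{\rm com}(\sigma)\Big).$$
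*For $M<R$ the lower bound still holds, and the upper bound holds with $R^4$ replaced by $MR^3$ in (1).*

The proofs are in Appendix C. The lower bounds rest on the following theorem, proved in Appendix A.

**Theorem 4 (Lower bounds under reuse).** *Let Assumptions 1 and 2 hold, and let $M,K,R,q\ge1$ be arbitrary.*

*(a) With gradient queries, for every integer $\ell\ge1$,*
$$\varepsilon^*\ge c\min\Big\{\frac{LB^2}{R^2},\ \frac{HB^2}{\ell KR^2},\ \frac{GB}{\sqrt{KR(1+R/\ell)}}\Big\}.$$

*(b) With gradient queries,*
$$\varepsilon^*\ge c\min\Big\{\frac{LB^2}{R^2},\ \frac{HB^2}{QKR^2},\ \frac{GB}{\sqrt{KR}}\Big\}.$$

*(c) With prox queries, the bound in (a) holds for $\ell=1$.*

**Intuition of Theorem 4.** The minimizer is a sum of $R+1$ hidden directions. The next direction becomes visible only at points well correlated with the current one, and such points require about $K$ noisy copies of it. Each sample holds $\ell$ copies and releases one per query.

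A device could try to move along one sample's own noise, satisfy that sample's current link, and look ahead. To prevent this, later links inherit a noise term from each earlier link, so such a move lowers all of them together. A longer queue makes the loss less smooth, but it permits a smaller inherited term and hence a smaller Lipschitz constant. Balancing the two gives the exponent $1/3$.

## 5 An Optimal Algorithm and Its Guarantees

### 5.1 The algorithm

Let $f_\eta(x;z)=\min_y\{f(y;z)+\|y-x\|^2/(2\eta)\}$, with $f_0=f$, and let $\Psi=\mathbb E_zf_\eta(\cdot;z)$. The routine $\mathrm{Grad}(x;z)$ approximates $\nabla f_\eta(x;z)$ by querying only $z$. Let $\Pi$ be the projection onto the ball of radius $B$.

**Algorithm 1** (batch size $s$, step size $\gamma$). Set $u=w=0$, $T=\lfloor(R-1)/2\rfloor$ and $\tau=2\Lambda/T$. Repeat the following two rounds $T$ times, and return $u$.

1. *Anchor round.* Every device computes $s$ independent estimates of $\nabla\Psi(u)$. The server averages the $i$-th estimates over the devices to obtain $g_i$.
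2. *Local round.* For $i=1,\dots,s$, one device sets $x=(1-\tau)u+\tau w$, draws a new sample $z$, and updates
$$w\leftarrow\Pi\big(w-\gamma[\mathrm{Grad}(x;z)-\mathrm{Grad}(u;z)+g_i]\big).$$
It then sets $u\leftarrow(1-\tau)u+\tau\bar w$, where $\bar w$ is the average of these $s$ iterates.

For large $C_0$ we have $\tau\le1/2$. The step size is given in Lemma 4, and $s$ is the largest batch size that fits in $K$ queries.

### 5.2 Four cases

**Case 1: No smoothing.** Take $\eta=0$ and use ordinary sample gradients, so that $s=\lfloor K/2\rfloor$.

**Case 2: Smoothing Lipschitz losses.** Fix an effort level $m$ with $1\le m\le Q/(C_1\Lambda^2)$, and set $\eta=m^2/H$. The routine $\mathrm{Grad}$ runs $\ell=\lceil15m\Lambda\rceil$ steps of Nesterov's strongly convex method on the problem defining $f_\eta(x;z)$, starting at $x$. It returns $(x-y_\ell)/\eta$.

The anchor estimates use levels $j=0,\dots,J$, where $J=\lceil\log_2\ell\rceil$. Put $\mathrm{Grad}_J=\mathrm{Grad}$ and $\mathrm{Grad}_{-1}=0$. For $0\le j<J$, the routine $\mathrm{Grad}_j$ instead uses $2^j$ steps of the strongly convex projected subgradient method on the ball $\|y-x\|\le\eta G$. One anchor estimate is

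$$\sum_{j=0}^J\ \Big(\text{average of }\mathrm{Grad}_j(u;z)-\mathrm{Grad}_{j-1}(u;z)\text{ over }2^{J-j}\text{ new samples }z\Big).\tag{2}$$

**Case 3: Smoothing under bounded variance.** Use $m$, $\eta$ and $\mathrm{Grad}$ from Case 2, with $\mathrm{Grad}(u;z)$ as the anchor estimate. In a final round, one device runs $K$ steps of strongly convex accelerated SGD [14] on $F(y)+\|y-u\|^2/(2\eta)$, starting at $u$, and returns the result.

**Case 4: Prox queries.** Take $\eta=B/(GR\sqrt K)$. One query gives $\nabla f_\eta$ exactly, so $s=\lfloor K/2\rfloor$.

**Theorem 5 (Error of Algorithm 1).** *In every case, the algorithm respects the budgets $K$, $R$ and $q$, and each device holds one sample at a time. Its expected error is at most the following, up to powers of $\Lambda$.*

| Case | Assumptions | Error |
|---|---|---|
| 1 | 1 and 3 | $\dfrac{HB^2}{KR^2}+\dfrac{\sigma B}{\sqrt{MKR}}$ |
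| 2 | 1 and 2, $H<\infty$ | $\dfrac{HB^2}{mKR^2}+\dfrac{m^2G^2}{H}+\dfrac{GB}{\sqrt{MKR}}$ |
| 3 | 1 and 3 | $\dfrac{HB^2}{mKR^2}+\dfrac{m^2\sigma^2}{H}+\dfrac{\sigma B\sqrt m}{\sqrt{MKR}}$ |
| 4 | 1 and 2 | $\dfrac{GB}{R\sqrt K}+\dfrac{GB}{\sqrt{MKR}}$ |

The proof is in Appendix B.

**Implication I (Batch size).** Up to logarithms, the best effort per sample and the best batch size are

$$m^*=\Big(\frac{H^2B^2}{G^2KR^2}\Big)^{1/3},\qquad s^*=\frac K{m^*}=\Big(\frac{GK^2R}{HB}\Big)^{2/3},\tag{3}$$

with the effort clipped to $[1,Q]$. When $HB\le GR\sqrt K$, two queries per sample suffice. In the new phase, Theorem 4(b) shows that a reuse limit far below $m^*$ increases the error of every algorithm.

**Implication II (Storage).** On an i.i.d. stream, a buffer of one sample is as good as an unlimited one, up to logarithms. Having no buffer can be polynomially worse. Take $L=H$, $K=M=R$ and $HB^2/(KR^2)=GB/\sqrt{KR}$. By Theorem 4(b), the error with $q=1$ is at least $cGB/\sqrt{KR}$. By Theorem 1, reuse lowers it by a factor $R^{1/3}$, up to logarithms.

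**Implication III (Aggregation frequency).** Suppose a query takes time $t_c$, an aggregation takes time $t_u\ge t_c$, and the deadline is $t$. Then $KR\le t/t_c$ and $R\le t/t_u$. For $q=\infty$, the rate in Theorem 1 is a nonincreasing function of the pair $(KR,R)$. Hence $K=\lceil t_u/t_c\rceil$ minimizes it up to a constant, and the other problem parameters enter through (3).

## 6 Conclusion

We have determined the minimax error of convex FL with sample reuse, for gradient and prox oracles, together with the batch size and the amount of reuse that attain it. The results are worst-case and dimension-free, and they assume identically distributed data. Two cases remain open. Under bounded variance alone with $M<R$, our bounds can differ by a factor $(R/M)^{1/3}$. For $q=1$ we prove a lower bound but not the full rate, and we do not settle the fresh-sample gap of [4].

## Appendix A: Proof of Theorem 4

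### A.1 The instance

Set $N=R+1$, $\theta=1/(20N)$ and $\kappa^2=8K$. The three parts use the following parameters.

- For (a), $\ell$ is given and $\kappa'=\kappa/\sqrt\ell$.
- For (b), $\ell=Q$ and $\kappa'=0$.
- For (c), $\ell=1$ and $\kappa'=\kappa$.

Put $\kappa_t=\kappa$ for $t\le\ell$ and $\kappa_{\ell+1}=\kappa'$. Let $\mu=\theta/(2\ell\kappa^2)$ and $\Gamma=2+\sqrt{\kappa^2+N\kappa'^2}$.

The sample $z$ is uniform on $\{1,\dots,Z\}$. Take orthogonal $D$-dimensional subspaces $E_1,\dots,E_N$ of $\mathbb R^d$, with projections $P_j$. In each $E_j$, take orthonormal vectors $v_j$ and $\xi_{z,j,t}$, for $z\le Z$ and $1\le t\le\ell+1$. Apply one Haar-random orthogonal matrix $U$ to this whole configuration. The integers $Z$, $D$ and $d$ will be chosen large, in that order.

The *copies* of $v_j$ and the *noise vectors* are
$$a_{z,j,t}=v_j+\kappa_t\xi_{z,j,t},\qquad n_{z,j,t}=\kappa_t\xi_{z,j,t}+\kappa'\sum_{i<j}\xi_{z,i,\ell+1}.$$

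For a fixed $z$, define the convex *pieces*
$$\pi_{j,t}(x)=1-\theta\Big(3j+\frac{t-1}\ell\Big)+\frac12\sqrt{\theta^2+\|P_jx\|^2}-\langle v_j+n_{z,j,t},x\rangle,$$
$$\pi_0(x)=\frac12,\qquad \pi_\infty(x)=2\Gamma\Big(\sqrt{\Gamma^2+\|x\|^2}-\sqrt{\Gamma^2+N}\Big).$$

For a probability vector $p$ on the pieces, let $w_j(p)=\sum_tp_{j,t}$ and $n(p)=\sum_{j,t}p_{j,t}n_{z,j,t}$. The loss is

$$f(x;z)=\max_p\Big\{\sum_\alpha p_\alpha\pi_\alpha(x)-\Omega(p)\Big\},\qquad \Omega(p)=\frac\theta4\sum_jw_j(p)^2+\frac\mu2\|n(p)\|^2+\frac{\Gamma^2}2p_\infty^2.\tag{4}$$

The quadratic form $\Omega$ depends on neither $z$ nor $U$.

**Lemma 1.** *Let $Z\ge8K\ell$.*

1. *Each loss is convex, $2\Gamma$-Lipschitz and $440NK\ell$-smooth, and $F$ is $160N$-smooth.*
2. *Each loss attains its minimum $1/2$ at $x^*=\sum_jv_j$.*
3. *There is $r_0$, independent of $Z,D,d$, such that for $\|x\|>r_0$ the maximizer in (4) has $p_\infty=1$, and $f(x;z)\ge1$.*

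*Proof.* Each $\pi_{j,t}$ is $\Gamma$-Lipschitz and $\pi_\infty$ is $2\Gamma$-Lipschitz. So $f$ is convex and $2\Gamma$-Lipschitz.

For smoothness, let $p^*$ be optimal at $x$. Then $g=\sum_\alpha p^*_\alpha\nabla\pi_\alpha(x)$ is a subgradient. At $x$, the objective in (4) evaluated at a feasible $p^*+e$ is at most $f(x;z)-\Omega(e)$. Every piece is $1/(2\theta)$-smooth. Hence
$$f(x+h;z)-f(x;z)-\langle g,h\rangle\le\frac{\|h\|^2}{4\theta}+\sup_e\Big\{\sum_\alpha e_\alpha\langle\nabla\pi_\alpha(x),h\rangle-\Omega(e)\Big\}.$$

Write $\nabla\pi_{j,t}(x)=b_j-n_{z,j,t}$, where $b_j\in E_j$ and $\|b_j\|\le3/2$. The sum inside the supremum equals
$$\sum_jw_j(e)\langle b_j,h\rangle-\langle n(e),h\rangle+e_\infty\langle\nabla\pi_\infty(x),h\rangle.$$
Let $\Pi_z$ project onto the span of the vectors $\xi_{z,\cdot,\cdot}$. Maximizing each of these three terms against the corresponding term of $\Omega$ bounds the supremum by
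$$\frac9{4\theta}\|h\|^2+\frac1{2\mu}\|\Pi_zh\|^2+2\|h\|^2.$$

Therefore
$$0\le f(x+h;z)-f(x;z)-\langle g,h\rangle\le\frac3\theta\|h\|^2+\frac{8K\ell}\theta\|\Pi_zh\|^2.$$
So $g$ is the gradient, and the loss is $22K\ell/\theta$-smooth. Since $\sum_z\|\Pi_zh\|^2\le\|h\|^2$, averaging over $z$ shows that $F$ is $8/\theta$-smooth.

For part 2, taking $p_0=1$ gives $f\ge1/2$, and every piece is at most $1/2$ at $x^*$.

For part 3, choose $r_0$ so that beyond it $\pi_\infty(x)>2+\Gamma\|x\|+\Gamma^2$. There $\pi_\infty$ exceeds every other piece by more than $\Gamma^2$. Moving mass to $p_\infty$ raises $\Omega$ at a rate of at most $\Gamma^2$, so $p_\infty=1$ is optimal. ∎

### A.2 One link per round

Let $\delta=\theta/(10\Gamma\ell)$ and $P_{>r}=\sum_{j>r}P_j$.

**Lemma 2.** *Suppose $\|P_{>r}x\|\le\delta$ and $\langle v_r,x\rangle\le\frac12\|P_rx\|+\delta$. Let $p$ be a maximizer in (4).*

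1. *$p_{j,t}=0$ for all $j>r$ and all $t$.*
2. *If $t<t'$ and $|\langle a_{z,r,t}-a_{z,r,t'},x\rangle|\le2\delta$, then $p_{r,t'}=0$.*

*Proof.* Put $I=\kappa'\sum_{i\le r}\langle\xi_{z,i,\ell+1},x\rangle$. For $j>r$,
$$\pi_{j,t}(x)\le1-(3r+3)\theta+\frac\theta2+\Gamma\delta-I,\qquad \pi_{r,\ell+1}(x)\ge1-(3r+1)\theta-\delta-I.$$
So $\pi_{r,\ell+1}(x)-\pi_{j,t}(x)\ge\theta$.

Now move mass from $(j,t)$ to $(r,\ell+1)$. The coordinates of $n(p)$ along the $\xi$'s are nonnegative, and none of them increases. Thus $\Omega$ grows at a rate of at most $\theta/2$. The move would strictly improve the objective, which proves part 1.

For part 2, we have $\pi_{r,t}(x)-\pi_{r,t'}(x)\ge\theta/\ell-2\delta>\theta/(2\ell)$. Moving mass from $(r,t')$ to $(r,t)$ preserves every $w_j$. It raises $\Omega$ at a rate of at most $\mu\kappa^2=\theta/(2\ell)$, so it too would be a strict improvement. ∎

**An idealized run.** Consider gradient queries. Condition on the algorithm's seed and on the sequence of samples, both of which are independent of $U$. Run the algorithm against the following idealized oracle.

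- At the start of round $r$, every device is told $E_1,\dots,E_r$ and all configuration vectors in $E_1,\dots,E_{r-1}$.
- Suppose a device makes its $t$-th query of the round to a sample with value $z$. If $t\le\ell+1$, the device is told $a_{z,r,t}$ after it has chosen the query point.
- The reply is computed from (4) using only $\pi_0$, $\pi_\infty$, the pieces with $j<r$, and the pieces $(r,t')$ with $t'\le t$.

We treat the output as a query point at the start of round $N$.

Each reply is a function of the objects the device has been told. So is the entire history of earlier rounds. Consequently each query point is a function of these objects, and so is the choice of the next object. By induction, conditionally on the objects told to a device, $U$ is uniform among the orthogonal matrices consistent with them.

Fix a query point $x$ in round $r$ with $\|x\|\le r_0$. Let $\mathcal S$ be the span of the copies of $v_r$ told to the device before it chose $x$, so that $\dim\mathcal S\le K$. Let $b$ be $v_r$ or a copy of $v_r$ in the queried sample. Conditional rotation invariance gives
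$$\mathbb E\|P_{>r}x\|^2\le\frac{r_0^2ND}{d-ND},\qquad \mathbb E\langle b-P_{\mathcal S}b,x\rangle^2\le\frac{(1+\kappa^2)r_0^2}{D-K}.$$

There are at most $MKR+1$ query points. Choose $D$ and then $d$ large. By Markov's inequality and a union bound, with probability at least $3/4$, all such $x$ and $b$ satisfy

$$\|P_{>r}x\|\le\delta,\qquad|\langle b-P_{\mathcal S}b,x\rangle|\le\delta.\tag{5}$$

**Correlation stays below $1/2$.** Let $W$ be the sum of $1/\kappa_t^2$ over the copies spanning $\mathcal S$. In part (a), $t$ queries to one sample contribute at most $2t/\kappa^2$ to $W$. This is because the last copy, of weight $\ell/\kappa^2$, is told only when $t>\ell$. Hence $W\le2K/\kappa^2=1/4$.

Write $y\in\mathcal S$ as $\sum_ic_i(v_r+\kappa_{t_i}\xi_i)$. By Cauchy–Schwarz,
$$\langle v_r,y\rangle=\sum_ic_i\le\sqrt W\Big(\sum_ic_i^2\kappa_{t_i}^2\Big)^{1/2}\le\frac12\|y\|.$$
Thus $\|P_{\mathcal S}v_r\|\le1/2$, and (5) gives $\langle v_r,x\rangle\le\frac12\|P_rx\|+\delta$.

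**The two runs agree.** Every untold copy $a$ satisfies $P_{\mathcal S}a=P_{\mathcal S}v_r$. By (5), any two untold copies in the queried sample have inner products with $x$ that differ by at most $2\delta$.

At the $t$-th query to $z$, copy $t$ and all later copies were untold when $x$ was chosen. Lemma 2 therefore shows that the maximizer in (4) uses only pieces retained by the idealized oracle. The true and idealized replies then have the same value and gradient. For $\|x\|>r_0$ they agree by Lemma 1(3). By induction, the two runs coincide on the event (5).

**Parts (b) and (c).** In (b), take $Z\ge4(MKR)^2$. In the real run, each newly touched index has a sample independent of the past. So, with probability at least $3/4$, all touched indices have distinct sample values. On that event no device queries one value more than $Q=\ell$ times in a round. The noiseless last copy is then never told, so $W\le K/\kappa^2$ and the argument above applies.

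In (c), tell the device both copies of the queried sample before replying. The proximal point $y$ of the idealized loss is a function of the objects told. Include both copies in $\mathcal S$, so that $\dim\mathcal S\le2K$ and $W\le1/4$. Impose (5) at both $x$ and $y$, again by choosing $D$ and $d$ large. By Lemmas 1(3) and 2(1), the true and idealized losses have equal values and gradients at both points. Hence $y$ is also the true proximal point.

### A.3 The error and rescaling

With probability at least $1/2$, the runs agree and (5) holds. If $\|\hat x\|>r_0$, then $F(\hat x)\ge1$. Otherwise $|\langle v_N,\hat x\rangle|\le\delta$, because $\mathcal S=\{0\}$ for the output.

In the latter case, put all the mass of $p$ on $(N,1)$ and average over $z$. The vectors $n_{z,N,1}$ are orthogonal for different $z$. Taking $Z\ge(100\Gamma r_0)^2$ gives
$$F(\hat x)\ge1-3N\theta-\delta-\frac{\Gamma r_0}{\sqrt Z}-\frac{(N+2)\theta}4\ge\frac34.$$
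So $\mathbb EF(\hat x)-F^*\ge1/8$, and this holds for some fixed $U$.

Finally, replace $f(x;z)$ by $\varepsilon f(\sqrt Nx/B;z)$. The minimizer now has norm $B$, and the error is at least $\varepsilon/8$. The population smoothness, sample smoothness and Lipschitz constant are at most
$$\frac{160\varepsilon N^2}{B^2},\qquad\frac{440\varepsilon N^2K\ell}{B^2},\qquad\frac{2\varepsilon\Gamma\sqrt N}B.$$
We have $\Gamma^2\le CK(1+R/\ell)$ in (a) and (c), and $\Gamma^2\le CK$ in (b). Choosing the largest $\varepsilon$ allowed by $L$, $H$ and $G$ proves the theorem. ∎

## Appendix B: Proof of Theorem 5

Let $F_\eta$ be the Moreau envelope of $F$. Recall that each $f_\eta(\cdot;z)$ is convex and $1/\eta$-smooth. Its gradient is $(x-y_z)/\eta$, where $y_z$ is the proximal point.

**Lemma 3.** *Let $\eta>0$.*

1. *Under Assumption 2, $\|\nabla f_\eta\|\le G$ and $F-\eta G^2/2\le\Psi\le F_\eta$.*
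2. *Under Assumption 3, $F_\eta-\eta\sigma^2/2\le\Psi\le F_\eta$ and $\mathbb E\|\nabla f_\eta(x;z)-\nabla F_\eta(x)\|^2\le\sigma^2$.*

*Proof.* An expected minimum is at most the minimum of the expectation, so $\Psi\le F_\eta$. For part 1, $\nabla f_\eta$ is a subgradient of $f$ at $y_z$, and $f(y;z)\ge f(x;z)-G\|y-x\|$.

For part 2, let $y$ be the proximal point of $F$ at $x$. The $1/\eta$-strongly convex function $f(\cdot;z)+\|\cdot-x\|^2/(2\eta)$ has gradient $\nu=\nabla f(y;z)-\nabla F(y)$ at $y$. Its minimum therefore lies at most $\eta\|\nu\|^2/2$ below its value at $y$, and $\|y_z-y\|\le\eta\|\nu\|$. Take expectations. ∎

Let $\beta=H$ in Case 1 and $\beta=1/\eta$ otherwise. Write $\mathcal D(u,x)=\Psi(u)-\Psi(x)-\langle\nabla\Psi(x),u-x\rangle$.

**Lemma 4.** *Suppose each update direction in Algorithm 1 has the form $\nabla\Psi(x)+e+e'$. Assume that, given the preceding steps, $e$ has mean zero and second moment at most $2\beta\mathcal D(u,x)+V/M$. Assume also that $\mathbb E\|e'\|^2\le\zeta^2$. With $\gamma=\min\{1/(8\tau\beta),\,B\sqrt{\tau M/(sV)}\}$, the final iterate satisfies*

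$$\mathbb E\Psi(u)-\Psi(x^*)\le\frac{(\Psi(0)-\Psi(x^*))_+}{(KR)^2}+\frac{16\tau^2\beta B^2}s+4B\sqrt{\frac{\tau V}{Ms}}+2B\zeta+\frac{\zeta^2}{4\tau\beta}.$$

*Proof.* Consider one step $w\to w^+$ with direction $g$. Put $\Delta=w^+-w$ and $y=(1-\tau)u+\tau w^+=x+\tau\Delta$. Smoothness and convexity give
$$\Psi(y)\le(1-\tau)[\Psi(u)-\mathcal D(u,x)]+\tau\Psi(x^*)+\tau\langle\nabla\Psi(x),w^+-x^*\rangle+\frac{\beta\tau^2}2\|\Delta\|^2.$$

The projection step and Young's inequality give
$$\langle g,w^+-x^*\rangle\le\frac{\|w-x^*\|^2-\|w^+-x^*\|^2-\|\Delta\|^2}{2\gamma},$$
$$-\langle e+e',w^+-x^*\rangle\le\langle e+e',x^*-w\rangle+2\gamma\|e\|^2+2\gamma\|e'\|^2+\frac{\|\Delta\|^2}{4\gamma}.$$

Combine these inequalities and take expectations. The coefficient of $\|\Delta\|^2$ is nonpositive. So is that of $\mathcal D$, since $4\tau\gamma\beta\le1/2\le1-\tau$. Averaging over the $s$ steps of a round and using Jensen's inequality yields
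$$\epsilon_{k+1}\le(1-\tau)\epsilon_k+\frac{\tau(d_k-d_{k+1})}{2\gamma s}+\tau\Big(\frac{2\gamma V}M+2\gamma\zeta^2+2B\zeta\Big).$$
Here $\epsilon_k=\mathbb E\Psi(u)-\Psi(x^*)$ and $d_k=\mathbb E\|w-x^*\|^2\le4B^2$, both taken after $k$ repetitions.

Summation by parts gives $\sum_{k<T}(1-\tau)^{T-1-k}(d_k-d_{k+1})\le4B^2$. Also $(1-\tau)^T\le(KR)^{-2}$. Unroll the recursion and substitute $\gamma$. ∎

By cocoercivity of each $\nabla f_\eta(\cdot;z)$,
$$\mathbb E\|\nabla f_\eta(x;z)-\nabla f_\eta(u;z)\|^2\le2\beta\mathcal D(u,x).$$
Given $u$, the vector $g_i$ is independent of the preceding steps and of the new sample. So Lemma 4 applies when $V$ bounds the variance of one anchor estimate and $e'$ collects the solver errors.

**Case 1.** Here $V=\sigma^2$, $\zeta=0$ and $\Psi(0)-\Psi(x^*)\le HB^2/2$. Lemma 4 gives the claim.

**A common bound for Cases 2–4.** Write $\sigma=G$ under Assumption 2. Lemma 3 gives $\Psi(0)-\Psi(x^*)\le B^2/(2\eta)+\eta\sigma^2/2$.

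In Cases 2 and 3, the inner problem has condition number $\chi=1+m^2$. Nesterov's method [15, Thm. 3.18] guarantees
$$\|y_\ell-y_z\|^2\le(1+\chi)e^{-\ell/\sqrt\chi}\|x-y_z\|^2.$$
So $\mathrm{Grad}$ has relative error at most $(KR)^{-2}$. On the ball of radius $B$, Lemma 3 bounds the root mean square of $\nabla f_\eta$ by $\sigma+2B/\eta$.

Each update contains three solver errors: one at $x$, one at $u$, and one in the anchor. We may thus take $\zeta=3(\sigma+2B/\eta)/(KR)^2$. In Case 4, $\zeta=0$. Using $2\sigma B\le\eta\sigma^2+B^2/\eta$, Lemma 4 becomes

$$\mathbb E\Psi(u)-\Psi(x^*)=\tilde O\Big(\frac{B^2}{\eta sR^2}+\eta\sigma^2+B\sqrt{\frac V{MsR}}\Big).\tag{6}$$

**Case 2.** On the ball $\|y-x\|\le\eta G$, which contains $y_z$, the inner objective is $2G$-Lipschitz. After $t$ subgradient steps its error is at most $8\eta G^2/(t+1)$ [15, Thm. 3.9]. By strong convexity,
$$\|\mathrm{Grad}_j-\nabla f_\eta\|^2\le16G^22^{-j}.$$
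This also holds for $j=J$. Hence $\|\mathrm{Grad}_j-\mathrm{Grad}_{j-1}\|^2\le100G^22^{-j}$.

The estimate (2) has mean $\mathbb E_z\mathrm{Grad}(u;z)$, whose bias is the anchor error counted in $\zeta$. Its variance is at most
$$V=100(J+1)G^22^{-J}=\tilde O(G^2/m).$$
It uses at most $(J+1)2^{J+1}$ queries, and at most $2^{J+1}$ on any sample. For large $C_1$, the budgets are therefore respected and $s=\tilde\Theta(K/m)$.

By Lemma 3, $F(u)-F^*\le\Psi(u)-\Psi(x^*)+\eta G^2/2$. Substituting in (6) gives the claim.

**Case 3.** Take $V=\sigma^2$ and $s=\tilde\Theta(K/m)$ in (6). By Lemma 3,
$$F_\eta(u)-F^*\le\Psi(u)-\Psi(x^*)+\eta\sigma^2/2.$$
Let $y$ be the proximal point of $F$ at $u$. The final round guarantees [14]
$$\mathbb E[F(\hat x)\mid u]\le F_\eta(u)+C\Big(\frac{(L+1/\eta)\|u-y\|^2}{K^2}+\frac{\eta\sigma^2}K\Big).$$
Now $\|u-y\|^2\le2\eta(F_\eta(u)-F^*)$ and $1+\eta L\le2K^2$. So the error of $\hat x$ also obeys the bound in (6), which is the claim.

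**Case 4.** Take $V=G^2$ in (6), and pass from $\Psi$ to $F$ as in Case 2. ∎

## Appendix C: Proofs of Theorems 1–3

Write $A=HB^2/(KR^2)$ and $X=(HG^2B^4/(K^2R^4))^{1/3}$. With the unclipped $m^*$ from (3),

$$\frac A{m^*}=\frac{(m^*)^2G^2}H=\frac{GB\sqrt{m^*}}{R\sqrt K}=X.\tag{7}$$

**The statistical lower bound.** This is the standard two-point argument. Let $\rho=\min\{1/(4\sqrt{MKR}),\,2LB/G\}$, and let $z\in\{-1,1\}$ have mean $\rho$ or $-\rho$. On $\mathbb R$, take $f(x;z)=Gzx/2+\phi(x)$, where $\phi'(x)$ equals $G\rho/2$ times $x/B$ clipped to $[-1,1]$.

Assumptions 1 and 2 hold, and an output of the wrong sign has error at least $G\rho B/4$. The algorithm sees at most $MKR$ samples, whose two possible laws have Kullback–Leibler divergence at most $3/16$. By Pinsker's inequality, the sign is wrong with constant probability. Hence $\varepsilon^*\ge c\,\mathcal E_{\rm stat}(G)$ for both oracles.

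**Baselines.** The following methods use each sample at most once [13].

- Returning $0$ has error at most $LB^2/2$.
- Minibatch accelerated SGD has error $O(LB^2/R^2+\sigma B/\sqrt{MKR})$.
- Accelerated SGD on one device has error $O(LB^2/(KR)^2+\sigma B/\sqrt{KR})$.
- Under Assumption 2, projected SGD on one device has error $O(GB/\sqrt{KR})$.

Under Assumption 2 we may take $\sigma=G$.

**Proof of Theorem 1.** Apply Theorem 4(a) with $\ell=\lceil m^*\rceil$. By (7),
$$\frac A\ell\ge\min\Big\{A,\frac X2\Big\},\qquad\frac{GB}{\sqrt{KR(1+R/\ell)}}\ge\frac1{\sqrt2}\min\Big\{\frac{GB}{\sqrt{KR}},X\Big\}.$$
So $\varepsilon^*\ge c\min\{LB^2/R^2,\,GB/\sqrt{KR},\,A,\,X\}$. Adding Theorem 4(b) gives $\varepsilon^*\ge c\,\mathcal E_{\rm com}(G)$. When $H=\infty$, part (b) alone suffices.

For the upper bound, the baselines cover the first two entries of (1), and Case 1 covers the third. For the fourth, put $m=\min\{m^*,\,Q/(C_1\Lambda^2)\}$. If $m\ge1$, Case 2 and (7) give error $\tilde O(A/Q+X+GB/\sqrt{MKR})$. If $m<1$, then $A=\tilde O(A/Q+X)$, and Case 1 gives the same bound. ∎

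**Proof of Theorem 2.** The lower bound is Theorem 4(c) together with the statistical bound. The three entries of the minimum are attained by minibatch accelerated SGD, Case 1 and Case 4, respectively. ∎

**Proof of Theorem 3.** Losses that are $\sigma$-Lipschitz satisfy Assumption 3, so the lower bound of Theorem 1 applies with $G=\sigma$. The lower bound $cLB^2/(KR)^2$ is known for exact gradients [2], [3], where reuse is irrelevant.

For the upper bound, let $M'=\min\{M,R\}$ and $X'=(H\sigma^2B^4/(K^2R^3M'))^{1/3}$. Every $m\le A/X'$ satisfies
$$\frac{m^2\sigma^2}H\le X',\qquad\frac{\sigma B\sqrt m}{\sqrt{MKR}}\le X'.$$
Take $m=\min\{A/X',\,Q/(C_1\Lambda^2)\}$. Use Case 3 if $m\ge1$, and Case 1 otherwise. The error is $\tilde O(A/Q+X'+\sigma B/\sqrt{MKR})$. The baselines and Case 1 cover the other entries of (1). ∎
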